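\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\title{Exactly Optimal Grover-Compatible Search:\\ The Case of an Unknown Number of Marked Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a product of Grover's oracle and diffusion gates can solve unstructured search on $N$ items. The Grover-compatible gradient method presented by Li, Lai, An, Hu and Wen reaches error $\varepsilon$ in $O(\sqrt N\log(1/\varepsilon))$ iterations, with angles computed from the number $M$ of marked items. We show that $\sqrt{N\ln(1+1/\varepsilon)}$ iterations suffice, with one sequence of angles that works for every $M\ge1$. More generally, for every $N$, every promise $M\ge m$ and every query budget, we prove that a Grover-compatible circuit has exactly the smallest worst-case error among all quantum algorithms. This error is the value of a discrete Chebyshev problem, and we determine its exponent uniformly in all parameters. In particular, the query complexity of search is $(1+o(1))\sqrt{N\ln(1/\varepsilon)}$ when $1\ll\ln(1/\varepsilon)\ll N$, which gives the sharp constant in a theorem of Buhrman, Cleve, de Wolf and Zalka. The main step is a bound on the discrete extremal polynomial between the integers.
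\end{abstract}

\section{Introduction}\label{sec:intro}

Grover's algorithm finds one of $M$ marked items among $N$ with $O(\sqrt{N/M})$ queries \cite{grover,bbht}. Many of its variants use only the oracle gates $e^{i\beta H}$ and the diffusion gates $e^{i\alpha\psi_0}$, where $H$ projects onto the marked items and $\psi_0$ projects onto the uniform superposition. Circuits of this form are called Grover-compatible. They act on the search register alone, involve no intermediate measurement, and approximate the uniform superposition of the marked items. We ask how fast their failure probability $\varepsilon$ can decrease, and whether the restricted gate set costs anything.

A recent line of work designs such circuits by optimization on the unitary group. Following the imaginary-time interpretation in \cite{suzuki}, Lai, An, Hu and Wen introduced Grover-compatible retractions and analyzed Riemannian gradient ascent \cite{lai-rga}. The resulting $O(\sqrt N\log(1/\varepsilon))$ bound is the main theorem of the case study by Li, Lai, An, Hu and Wen \cite{li}, where it is stated for iterates that remain in a region satisfying a Polyak--\L{}ojasiewicz inequality. A modified Newton method later achieved $O(\sqrt{N/M}+\log\log(1/\varepsilon))$ \cite{lai-newton}. Both methods compute their angles from the exact value of $M/N$. As noted in \cite{lai-newton}, this information already permits search with no error at all \cite{bhmt,long}. The dependence on $\varepsilon$ is therefore intrinsic only when $M$ is unknown.

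For unknown $M$, the best Grover-compatible guarantee that we know is the fixed-point sequence of Yoder, Low and Chuang \cite{ylc}. Under the promise $M\ge m$ with $m\ll N$, it uses about $\frac14\sqrt{N/m}\,\ln(4/\varepsilon)$ iterations. For unrestricted algorithms, Buhrman, Cleve, de Wolf and Zalka determined the trade-off between queries and error up to constant factors \cite{bcwz}. For $m=1$ they report the upper bound $2.45\sqrt{N\log(1/\varepsilon)}$, obtained from many separate searches with measurements in between. Their lower bound has the same order, with a constant inherited from the Coppersmith--Rivlin theorem \cite{cr}. Recent work on unknown $M$ also considers the expected cost of procedures that measure and continue \cite{gutoiu,prabhat}. For a single marked item, Zalka proved that Grover's algorithm is exactly optimal \cite{zalka}. We are not aware of a corresponding exact result under the promise $M\ge m$.

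This paper proves such a result and shows that the optimal algorithm can be taken Grover-compatible. We make three contributions.
\begin{enumerate}
\item \textbf{Improved precision dependence without knowledge of $M$.} At most $\sqrt{N\ln(1+1/\varepsilon)}$ Grover-compatible iterations reach error $\varepsilon$ for all $M\ge1$ simultaneously (Theorem~\ref{thm:complexity}). No assumption on the iterates is needed. The circuit can be written as the same number of five-factor retraction steps (Proposition~\ref{prop:retraction}).

\item \textbf{Exact optimality among all quantum algorithms.} Under the promise $M\ge m$, the least worst-case error of a $T$-query algorithm equals
\[
\min_{\deg P\le T,\ P(0)=1}\ \ \max_{M\in\{m,\dots,N\}}\Bigl(1-\frac MN\Bigr)P(M)^2,
\]
and $T$ Grover-compatible iterations attain it (Theorem~\ref{thm:exact}). The same value is optimal for the standard Boolean oracle.

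\item \textbf{Sharp error exponent.} We give an explicit formula for the exponent of this error, up to an additive term logarithmic in the exponent, for all $N$, $m$ and $T$ (Theorem~\ref{thm:exponent}). For $m=1$, the leading constant in front of $\sqrt{N\ln(1/\varepsilon)}$ is $1$.
\end{enumerate}

Table~\ref{tab:provenance} records the origin of the ingredients. All complexity statements count oracle gates. The angles are found by classical preprocessing that makes no queries, and we do not optimize the cost of that preprocessing.

Section~\ref{sec:pre} fixes the model and collects the classical facts that we use. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:synthesis} converts polynomials into circuits, and Section~\ref{sec:extremal} shows that this conversion applies to the extremal polynomial. Explicit rates are derived in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:exponent} contains the proof of the exponent formula.

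\begin{table}[htbp]
\centering\small
\caption{Origin of the statements and techniques.}\label{tab:provenance}
\smallskip
\begin{tabularx}{0.98\linewidth}{>{\raggedright\arraybackslash}p{0.24\linewidth}p{0.10\linewidth}X}
\hline
Statement & Status & Origin\\
\hline
Proposition~\ref{prop:lower} & Adapted & The polynomial method \cite{beals}, applied to an overlap with the empty-oracle run. Comparison with that run goes back to \cite{bbbv}.\\
Lemma~\ref{lem:synthesis} & Standard & The degree-reduction argument of quantum signal processing \cite{lyc,gslw}, proved here in the form that we need.\\
Proposition~\ref{prop:retraction} & Adapted & The five-factor retraction of \cite{lai-rga,li}, with a free middle angle.\\
Theorems~\ref{thm:bounded}, \ref{thm:exact} & New & One step follows the Ehlich--Zeller argument \cite{ez}.\\
Theorems~\ref{thm:exponent}, \ref{thm:complexity} & New & The proofs use classical facts on Hahn polynomials \cite{kls}. The gain from integrality of $M$, up to constants, is due to \cite{kahn} for polynomials and to \cite{bcwz} for search.\\
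\hline
\end{tabularx}
\end{table}

\section{Preliminaries for Grover-compatible search}\label{sec:pre}

Let $S\subseteq\{1,\dots,N\}$ be the marked set and $M=|S|$. We write
\[
H=\sum_{i\in S}|i\rangle\langle i|,\qquad
|\psi_0\rangle=\frac1{\sqrt N}\sum_{i=1}^N|i\rangle,\qquad
\psi_0=|\psi_0\rangle\langle\psi_0|.
\]
The success probability of a circuit $U\in\mathrm U(N)$ is $f(U)=\Tr(HU\psi_0U^\dagger)$. Throughout, $m$ is an integer with $1\le m<N$, the promise is $M\ge m$, and $n:=N-m$.

\textbf{Grover-compatible iteration.} Given real angles $\alpha_k,\beta_k$, set
\begin{equation}\label{eq:iteration}
U_0=I,\qquad U_k=e^{i\alpha_k\psi_0}e^{i\beta_kH}U_{k-1},\qquad q_k=f(U_k).
\end{equation}
Thus $q_0=M/N$. The state $U_k|\psi_0\rangle$ lies in the span of $H|\psi_0\rangle$ and $(I-H)|\psi_0\rangle$. Hence $q_k$ is also its squared overlap with the uniform superposition over $S$.

\textbf{General algorithms.} A query is a gate
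\begin{equation}\label{eq:query}
(I-H)\otimes I+H\otimes\Lambda,
\end{equation}
where $\Lambda$ is any unitary on a finite-dimensional workspace and does not depend on $S$. This includes $e^{i\beta H}$, its controlled versions, and the Boolean oracle, for which $\Lambda$ flips one qubit. A $T$-query algorithm applies $T$ queries, interleaved with unitaries independent of $S$, to a fixed state. It then makes a projective measurement $\{\Pi_1,\dots,\Pi_N\}$ and fails if the outcome is not in $S$. Random choices and intermediate measurements can be absorbed into the workspace in the usual way.

\textbf{The discrete extremal problem.} Put $w(x)=\sqrt{1-x/N}$ and define
\begin{equation}\label{eq:extremal}
E_T:=\min\Bigl\{\max_{j\in\{m,\dots,N\}}w(j)|P(j)|\ :\ P\in\mathbb R[x],\ \deg P\le T,\ P(0)=1\Bigr\}.
\end{equation}
This is a linear program, and its value is nonincreasing in $T$ and in $m$. We call the $n$ integers $m,\dots,N-1$ the \emph{nodes}. We have $E_T>0$ for $T<n$. For $T=n$ the value is zero, and the minimizer is $\prod_{j=m}^{N-1}(1-x/j)$.

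Let $\mathcal T_\nu$ be the Chebyshev polynomial of odd degree $\nu=2T+1$. The choice of \cite{ylc}, namely $w(x)P(x)=\mathcal T_\nu(w(x)/w(m))/\mathcal T_\nu(1/w(m))$, is admissible in \eqref{eq:extremal}. Since $\mathcal T_\nu(1/w(m))=\cosh(\nu\operatorname{artanh}\sqrt{m/N})$, it gives the baseline
\begin{equation}\label{eq:baseline}
E_T\le\frac1{\cosh\bigl((2T+1)\sqrt{m/N}\bigr)}.
\end{equation}

\textbf{Alternation.} Let $1\le T<n$. The functions $w(x)x,\dots,w(x)x^T$ form a Haar system on $[m,N-1]$. By Chebyshev's alternation theorem \cite[Chapter~3]{cheney}, a minimizer $P$ of \eqref{eq:extremal} has nodes $s_0<\dots<s_T$ at which $wP$ takes the values $\pm E_T$ with alternating signs. Consequently $P$ has degree $T$ and exactly one zero in each interval $(s_{i-1},s_i)$.

\textbf{Trigonometric inequalities.} Let $F$ be a real trigonometric polynomial of degree at most $\nu$, with $\max|F|=|F(\theta_*)|=K$. The inequalities of Bernstein and M.~Riesz \cite[Section~5.1]{be} state that
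\begin{equation}\label{eq:bernstein}
\max|F'|\le\nu K,\qquad
|F(\theta)|\ge K\cos\bigl(\nu(\theta-\theta_*)\bigr)\quad\text{if }\nu|\theta-\theta_*|\le\pi/2.
\end{equation}

\textbf{Hahn polynomials.} For $a,b>-1$ and integers $0\le k\le J$, let
\[
Q_k(x;a,b,J)={}_3F_2(-k,\,k+a+b+1,\,-x;\ a+1,\,-J;\ 1).
\]
With $(\cdot)_k$ denoting the rising factorial, these polynomials satisfy \cite[Section~9.5]{kls}
\begin{equation}\label{eq:hahn}
\sum_{x=0}^J\binom{a+x}{x}\binom{b+J-x}{J-x}Q_k(x)Q_l(x)
=\frac{(-1)^k(k+a+b+1)_{J+1}(b+1)_k\,k!}{(2k+a+b+1)(a+1)_k(-J)_k\,J!}\,\delta_{kl}.
\end{equation}
For $(a,b,J)=(-\frac12,\frac12,n-1)$, the three-term recurrence in the same reference reads
\begin{equation}\label{eq:hahn-rec}
-xQ_k=A_kQ_{k+1}-(A_k+C_k)Q_k+C_kQ_{k-1},
\end{equation}
where $A_k=(n-1-k)/4$, $C_0=0$, and $C_k=(n+k)/4$ for $k\ge1$. For $k=n-1$ the term with $Q_{k+1}$ is absent, and the identity holds at $x=0,\dots,n-1$.

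\section{A lower bound for all search algorithms}\label{sec:lower}

The lower bound in \cite{bcwz} treats the acceptance probability as a polynomial of degree $2T$. We work with an amplitude instead. This yields a polynomial of degree $T$ together with the exact weight in \eqref{eq:extremal}.

\begin{prop}[Amplitude lower bound]\label{prop:lower}
Consider a $T$-query algorithm, and let $\varepsilon_M$ be its failure probability averaged over all marked sets of size $M$. There is a real polynomial $P$ with $\deg P\le T$ and $P(0)=1$ such that
\[
\varepsilon_M\ge w(M)^2P(M)^2,\qquad M=0,1,\dots,N.
\]
\end{prop}

\begin{proof}
Let $\chi\in\{0,1\}^N$ be the indicator vector of $S$, and let $\varphi_\chi$ be the final state. The entries of \eqref{eq:query} are affine in $\chi$, so the entries of $\varphi_\chi$ have degree at most $T$. Let $\varphi_0$ be the final state for $S=\emptyset$. The function
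\[
g(\chi)=\sum_{i=1}^N(1-\chi_i)\operatorname{Re}\langle\Pi_i\varphi_0,\Pi_i\varphi_\chi\rangle
\]
has degree at most $T+1$. Write $\E_M$ for the average over $|S|=M$. A product of $k$ distinct variables has average $\binom Mk/\binom Nk$. Hence $\E_Mg=G(M)$ for a real polynomial $G$ of degree at most $T+1$. We have $G(0)=1$ and $G(N)=0$, so $G=w^2P$ with $\deg P\le T$ and $P(0)=1$. By the Cauchy--Schwarz inequality,
\[
G(M)^2\le\Bigl(\E_M\sum_i(1-\chi_i)\|\Pi_i\varphi_0\|^2\Bigr)
\Bigl(\E_M\sum_i(1-\chi_i)\|\Pi_i\varphi_\chi\|^2\Bigr)=w(M)^2\varepsilon_M.
\]
For $M<N$ we divide by $w(M)^2$. For $M=N$ the claim is trivial.
\end{proof}

\section{Grover-compatible synthesis}\label{sec:synthesis}

\subsection{From polynomials to gate angles}

The converse of Proposition~\ref{prop:lower} requires control of $P$ on the whole interval $[0,N]$.

\begin{lemma}[Synthesis]\label{lem:synthesis}
Let $P$ be a real polynomial of degree $T$ with $P(0)=1$, all of whose zeros are real and positive. Assume that $w|P|\le1$ on $[0,N]$. Then there are angles, independent of $S$, for which \eqref{eq:iteration} satisfies
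\[
1-q_T=w(M)^2P(M)^2\qquad\text{for every }S.
\]
The same failure probabilities are attained with $T$ Boolean queries and a one-qubit workspace.
\end{lemma}

\begin{proof}
Put $B(q)=P(Nq)$. The polynomial $1-(1-q)B(q)^2$ vanishes at $0$. It is nonnegative on $[0,1]$ by assumption, and it is clearly positive for $q>1$. It is negative for $q<0$, because $B(q)\ge1$ there. It is therefore $q$ times a polynomial of degree $2T$ that is nonnegative on $\mathbb R$. Pairing conjugate roots gives $A\in\mathbb C[q]$ of degree $T$ with
\begin{equation}\label{eq:unit}
q|A(q)|^2+(1-q)|B(q)|^2=1,\qquad q\in\mathbb R.
\end{equation}

Let any pair $(A,B)$ of complex polynomials satisfying \eqref{eq:unit} represent the state
\[
A(q_0)H|\psi_0\rangle+B(q_0)(I-H)|\psi_0\rangle.
\]
Set $D=A-B$ and $C=B+qD$. Then $C(q_0)$ is the overlap of this state with $|\psi_0\rangle$, and \eqref{eq:unit} becomes
\begin{equation}\label{eq:unit2}
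|C|^2+q(1-q)|D|^2=1.
\end{equation}
The gate $e^{i\beta H}$ acts by $(A,B)\mapsto(e^{i\beta}A,B)$. The gate $e^{i\alpha\psi_0}$ acts by $(C,D)\mapsto(e^{i\alpha}C,D)$. Both maps preserve \eqref{eq:unit}.

Suppose that $A$ and $B$ have degree at most $k$, where $k\ge1$, and use subscripts for coefficients. The coefficient of $q^{2k+1}$ in \eqref{eq:unit} gives $|A_k|=|B_k|$, so an oracle gate makes $A_k=B_k$. Now $\deg D\le k-1$ and $\deg C\le k$. The coefficient of $q^{2k}$ in \eqref{eq:unit2} gives $|C_k|=|D_{k-1}|$, so a diffusion gate makes $C_k=D_{k-1}$. After this gate, $B=C-qD$ and $A=B+D$ have degree at most $k-1$.

After $T$ such rounds, $A$ and $B$ are constants of modulus one. One more oracle gate makes them equal, and the state is then $|\psi_0\rangle$ up to a phase. Reversing all these gates prepares the original pair. The last gate of the reversed circuit is an oracle gate and does not affect the success probability. We delete it and obtain a circuit of the form \eqref{eq:iteration}.

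For Boolean queries, identify $\mathbb C$ with $\mathbb R^2$, viewed as the real vectors of one qubit. Let $(A,B)$ represent $H|\psi_0\rangle\otimes A(q_0)+(I-H)|\psi_0\rangle\otimes B(q_0)$. For a reflection $\Lambda$ of $\mathbb R^2$, the gate \eqref{eq:query} acts by $(A,B)\mapsto(\Lambda A,B)$. It is conjugate to the Boolean oracle by a one-qubit rotation. The gate $(I-\psi_0)\otimes I+\psi_0\otimes\Lambda$ acts by $(C,D)\mapsto(\Lambda C,D)$ and uses no query. Any two vectors of equal length in $\mathbb R^2$ are exchanged by a reflection, so the same reduction applies.
\end{proof}

\subsection{Five-factor retraction form}

We next express these circuits in the geometric framework of \cite{lai-rga,li}. Let $X_0=[H,\psi_0]$ and $Y_0=i[H,X_0]$. Fix $\delta\in(0,2\pi)$. For a tangent vector $\eta=\rho(\cos\vartheta\,X_0+\sin\vartheta\,Y_0)U$ with $\rho\ge0$, define
\begin{equation}\label{eq:retraction}
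\mathrm R^\delta_U(\eta)=e^{iaH}e^{ib\psi_0}e^{i(a'-a)H}e^{-ib\psi_0}e^{-ia'H}U,
\end{equation}
where $a=\vartheta+\delta/2$, $a'=\vartheta-\delta/2$ and $b=-\rho/(2\sin(\delta/2))$. The five-factor retraction of \cite{lai-rga,li} is the case $\delta=\pi$.

\begin{prop}[Retraction form]\label{prop:retraction}
The curve $t\mapsto\mathrm R^\delta_U(t\eta)$, $t\ge0$, starts at $U$ with velocity $\eta$. For every choice of angles in \eqref{eq:iteration}, there are $T$ steps of the form \eqref{eq:retraction} that start from $I$ and end at a unitary with objective value $q_T$. Their parameters $(\delta,\vartheta,\rho)$ depend only on the angles.
\end{prop}

\begin{proof}
Since $H^2=H$, we have $ie^{iaH}\psi_0e^{-iaH}=i\psi_0-\sin a\,X_0+(\cos a-1)Y_0$. The curve equals $U$ at $t=0$, and its velocity there is
\[
b\bigl[(\sin a'-\sin a)X_0+(\cos a-\cos a')Y_0\bigr]U=\eta.
\]
For the second claim, put $a_k=-(\beta_1+\dots+\beta_k)$, $a_0=0$, $b_k=\alpha_k+\dots+\alpha_T$, and
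\[
V_k=e^{ia_kH}e^{ib_k\psi_0}e^{i(a_{k-1}-a_k)H}e^{-ib_k\psi_0}e^{-ia_{k-1}H}.
\]
The product telescopes to $V_T\cdots V_1=e^{ia_TH}U_Te^{-ib_1\psi_0}$, which has the same objective value as $U_T$. All angles matter only modulo $2\pi$. If $\beta_k\equiv0$, then $V_k=I$ is the step with $\rho=0$. Otherwise $V_k$ has the form \eqref{eq:retraction} with $\delta\equiv-\beta_k$, $\vartheta=a_{k-1}+\delta/2$, and a nonpositive $b\equiv b_k$.
\end{proof}

These steps need not follow the Riemannian gradient, whose direction in general depends on $M$.

\section{The extremal polynomial and exact optimality}\label{sec:extremal}

It remains to show that a minimizer of \eqref{eq:extremal} satisfies the assumption of Lemma~\ref{lem:synthesis}. This is the main difficulty. A polynomial of degree $T$ that is bounded on $N$ consecutive integers can be larger by a factor $e^{\Theta(T^2/N)}$ between them \cite{cr}; see \cite{rakhmanov} for pointwise estimates. We need this growth never to exceed the normalization $w(0)P(0)=1$, and no constant factor can be lost. The proof uses the fact that the zeros of the minimizer are separated by integers.

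\subsection{Polynomials with separated zeros}

In this subsection we fix a noninteger $x\in(m,N-1)$. For integers $j\le N$, put $\omega_j=w(j)$ if $j<N$, and put $\omega_N=w(x)$.

\begin{lemma}[Integer zeros]\label{lem:integer}
Let $Z$ be a set of nodes, and let $R(t)$ be a nonzero real multiple of $\prod_{i\in Z}(t-i)$. Let $a<x<b$ be the integers outside $Z$ that are closest to $x$ on either side. Then $m-1\le a<b\le N$ and
\[
w(x)|R(x)|\le\frac{|\sin\pi x|}{\pi}
\left(\frac{\omega_a|R(a)|}{x-a}+\frac{\omega_b|R(b)|}{b-x}\right).
\]
\end{lemma}

\begin{proof}
The range of $a$ and $b$ follows from $m-1,N\notin Z$. The function
\[
G(t)=\frac{\pi(t-a)(b-t)R(t)}{\sin\pi t}
\]
has only removable singularities on $[a,b]$ and has no zeros there. Its endpoint values satisfy $|G(a)|=(b-a)|R(a)|$ and $|G(b)|=(b-a)|R(b)|$. From $(\ln|\sin\pi t|)''=-\sum_{i\in\mathbb Z}(t-i)^{-2}$ we obtain
\[
(\ln|G|)''(t)=\sum_{i\in\mathbb Z\setminus(Z\cup\{a,b\})}\frac1{(t-i)^2}.
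\]
If $b<N$, the sum contains the term $i=N$, while $(\ln w)''=-\frac12(N-t)^{-2}$. Thus $w|G|$ is log-convex, and hence convex, on $[a,b]$. If $b=N$, we use the convexity of $|G|$ together with $w(x)\le w(a)$. In both cases,
\[
w(x)|G(x)|\le(b-x)\,\omega_a|R(a)|+(x-a)\,\omega_b|R(b)|,
\]
which is the claim.
\end{proof}

We extend this estimate by averaging. A \emph{cell} is an interval $[k-1,k]\subseteq[m,N-1]$ with $k\in\mathbb Z$.

\begin{lemma}[Separated zeros]\label{lem:separated}
Let $P$ be a nonzero real polynomial with only simple real zeros. Suppose that each zero is assigned to a cell containing it, and that different zeros are assigned to different cells. Call these cells occupied, and let $\ell$ be the largest number of consecutive occupied cells. Then
\[
w(x)|P(x)|\le\frac{|\sin\pi x|}{\pi}
\sum_{\substack{m-1\le j\le N\\ |j-x|<2\ell+2}}\frac{\omega_j|P(j)|}{|x-j|}.
\]
\end{lemma}

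\begin{proof}
Partition $\mathbb Z$ into blocks by joining $k-1$ and $k$ whenever $[k-1,k]$ is occupied. A block $\mathcal B=\{u,\dots,v\}$ carries the zeros $\zeta_k\in[k-1,k]$ for $u<k\le v$. Lagrange interpolation on $\mathcal B$ gives
\[
\prod_{k=u+1}^v(t-\zeta_k)=\sum_{j\in\mathcal B}\xi_j\prod_{i\in\mathcal B\setminus\{j\}}(t-i),
\qquad
\xi_j=\frac{\prod_{k=u+1}^v(j-\zeta_k)}{\prod_{i\in\mathcal B\setminus\{j\}}(j-i)}.
\]
In both the numerator and the denominator of $\xi_j$, the last $v-j$ factors are nonpositive and the others are nonnegative. Hence $\xi_j\ge0$. Comparison of leading coefficients gives $\sum_{j\in\mathcal B}\xi_j=1$.

Independently in each block, choose one element with the probabilities $\xi_j$ and call it the hole of that block. Let $Z$ be the set of integers that are not holes. A block with one element consists of its hole, so $Z$ is a set of nodes. Let $R$ be $\prod_{i\in Z}(t-i)$ multiplied by the leading coefficient of $P$. By independence, $P=\E R$.

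Fix an integer $j$. The value $R(j)$ is nonzero only if $j$ is a hole. In that case the number of elements of $Z$ greater than $j$ does not depend on the holes in the other blocks. All nonzero values of $R(j)$ therefore have the same sign, and
\begin{equation}\label{eq:sign}
\E|R(j)|=|P(j)|.
\end{equation}
Each block has at most $\ell+1$ elements, so any $2\ell+2$ consecutive integers contain a hole. The integers $a$ and $b$ in Lemma~\ref{lem:integer} thus lie in the stated range of summation. Adding the other nonnegative terms shows that the asserted inequality holds with $R$ in place of $P$. We take expectations and use $|P(x)|\le\E|R(x)|$ and \eqref{eq:sign}.
\end{proof}

\subsection{Boundedness between the nodes}

\begin{theorem}[Endpoint domination]\label{thm:bounded}
Let $0\le T\le n$, and let $P$ be a minimizer of \eqref{eq:extremal}. Then $P$ has degree $T$, all its zeros lie in $[m,N-1]$, and
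\[
w(x)|P(x)|\le1\qquad\text{for all }x\in[0,N].
\]
\end{theorem}

\begin{proof}
The case $T=0$ is trivial, so let $T\ge1$ and write $E=E_T$. The degree and the location of the zeros were obtained in Section~\ref{sec:pre}.

\emph{Step 1: the end intervals.} The location of the zeros shows that $0\le P\le1$ on $[0,m]$ and that $|P|$ increases on $[N-1,\infty)$. We claim that
\begin{equation}\label{eq:right}
|P(N)|\le\sqrt N.
\end{equation}
For $T=n$, symmetry of the zeros gives $|P(N)|=P(m-1)\le1$. For $T<n$, consider $\widetilde P(x)=P(N+m-1-x)$. This reflection permutes the nodes, and $w\ge N^{-1/2}$ on the nodes. Hence $|\widetilde P|\le E\sqrt N$ on the nodes. The polynomial $\widetilde P/\widetilde P(0)$ is admissible in \eqref{eq:extremal}, so $E\le E\sqrt N/|\widetilde P(0)|$. Since $E>0$, we obtain $|P(N)|\le|P(N+m-1)|\le\sqrt N$.

It follows from \eqref{eq:right} that $w|P|\le1$ on $[N-1,N]$. Moreover, for noninteger $x\in(m,N-1)$,
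\begin{equation}\label{eq:boundary}
\frac{|\sin\pi x|}{\pi}\left(\frac{\omega_{m-1}|P(m-1)|}{x-m+1}+\frac{\omega_N|P(N)|}{N-x}\right)
\le\frac1\pi+\frac1{\pi\sqrt{N-x}}<\frac23.
\end{equation}
For $T=n$, the polynomial vanishes on the nodes, and Lemma~\ref{lem:integer} with \eqref{eq:boundary} completes the proof.

From now on let $T<n$, and suppose that $K:=\max_{[0,N]}w|P|>1$. Since $E\le1$, the maximum is attained at a noninteger $x_*\in(m,N-1)$. In particular, $N\ge3$. Put
\[
\nu=2T+1,\qquad c=\frac\nu{\sqrt N},\qquad y=\frac KE,\qquad
\theta(x)=\arcsin\sqrt{x/N}.
\]
By \eqref{eq:baseline}, $y>\cosh c$. The function $F(\theta)=\cos\theta\,P(N\sin^2\theta)$ is a real trigonometric polynomial of degree $\nu$, and $\max|F|=K$.

\emph{Step 2: $y>45$.} On $[1,N-1]$ we have
\[
\theta'(x)=\frac1{2\sqrt{x(N-x)}}\le\frac1{2\sqrt{N-1}}\le\frac2{3\sqrt N}.
\]
The node $j$ nearest to $x_*$ therefore satisfies $\nu|\theta(j)-\theta(x_*)|\le c/3$. Suppose that $c\le9/2$. Then \eqref{eq:bernstein} gives $E\ge K\cos(c/3)$, and hence $\cosh c\,\cos(c/3)<1$.

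This is impossible. The derivative of $\ln(\cosh t\,\cos(t/3))$ is $\tanh t-\frac13\tan(t/3)$. It is concave on $[0,9/2]$ and vanishes at $0$, so it cannot change sign from negative to positive. The minimum of $\cosh t\,\cos(t/3)$ on this interval is thus attained at an endpoint. The endpoint values are $1$ and $\cosh(9/2)\cos(3/2)>45\cdot0.07>1$. We conclude that $c>9/2$ and $y>\cosh(9/2)>45$.

\emph{Step 3: runs of occupied cells are short.} Assign the zero in $(s_{i-1},s_i)$ to a cell that contains it and lies in $[s_{i-1},s_i]$. Different zeros receive different cells. Define $\ell$ as in Lemma~\ref{lem:separated}. If $[k-1,k]$ and $[k,k+1]$ are both occupied, they lie in different intervals $[s_{i-1},s_i]$, so $k$ is an alternation point.

Put $r=\ell-2$, and suppose that $r\ge1$. The interior of a longest run contains $r+1$ consecutive integers that are alternation points. Let $\theta_1<\theta_2$ be the angles of the first and the last of them. Then
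\[
\frac rN=\sin^2\theta_2-\sin^2\theta_1\ge\sin^2(\theta_2-\theta_1),
\qquad\text{so}\qquad
\theta_2-\theta_1\le\frac\pi2\sqrt{\frac rN}.
\]
The total variation of $F$ on $[\theta_1,\theta_2]$ is at least $2Er$. By \eqref{eq:bernstein}, it is at most $\frac\pi2cK\sqrt r$. Hence $r\le c^2y^2\le2y^3$, where we used $c^2\le2\cosh c$. This bound is trivial when $r\le0$. In all cases,
\[
2\ell+1\le4y^3+5\le y^4.
\]

\emph{Step 4: contradiction.} Apply Lemma~\ref{lem:separated} at $x_*$. The terms $j=m-1$ and $j=N$ are bounded by \eqref{eq:boundary}. Every other term has $\omega_j|P(j)|\le E$. On each side of $x_*$, the nearest node contributes at most $E$, and the $(i+1)$st contributes at most $E/(\pi i)$. Therefore
\[
K\le\frac23+E\Bigl(2+\frac2\pi\sum_{i=1}^{2\ell+1}\frac1i\Bigr)
\le\frac23K+E\Bigl(3+\frac23\ln(2\ell+1)\Bigr).
\]
With Step 3 this gives $y\le9+8\ln y$. The function $y-8\ln y$ increases for $y>8$ and exceeds $14$ at $y=45$. This contradicts Step 2.
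\end{proof}

\subsection{Exact optimality}

The lower bound and the construction now coincide.

\begin{theorem}[Exact optimality of Grover-compatible search]\label{thm:exact}
Let $1\le m<N$ and $0\le T\le N-m$.
\begin{itemize}
\item[(i)] Every $T$-query quantum algorithm fails with probability at least $E_T^2$ on some marked set of size at least $m$.
\item[(ii)] There are angles depending only on $(N,m,T)$ for which \eqref{eq:iteration} satisfies $1-q_T\le E_T^2$ for every marked set of size at least $m$.
\item[(iii)] The error $E_T^2$ is also attained with $T$ Boolean queries and a one-qubit workspace.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower} and \eqref{eq:extremal} give $\max_{M\ge m}\varepsilon_M\ge E_T^2$, which proves (i). By Theorem~\ref{thm:bounded}, a minimizer of \eqref{eq:extremal} satisfies the assumptions of Lemma~\ref{lem:synthesis}. This proves (ii) and (iii).
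\end{proof}

\textbf{Example.} For $N=4$ and $m=T=1$, the minimizer is $P(x)=1-x/\sqrt3$, with alternation points $1$ and $3$. The least worst-case error of one-query search on four items is therefore $1-\sqrt3/2$.

\section{Refined convergence rates}\label{sec:rates}

\subsection{Estimates for the optimal error}

Theorem~\ref{thm:exact} reduces the complexity of search to the size of $E_T$. A classical Christoffel-function computation gives a simple upper bound.

\begin{prop}[Closed-form bound]\label{prop:closed}
Put $\Gamma_k=\prod_{i=1}^k\frac{N+i}{N-i}$. For every $m\ge1$ and $0\le T\le N-2$,
\[
E_T^2\le\frac1{\Gamma_{T+1}-1}\le\frac1{e^{(T+1)(T+2)/N}-1}.
\]
\end{prop}

\begin{proof}
It suffices to consider $m=1$. Let $p_k(x)=Q_k(x-1;0,1,N-2)$, and write $\|p\|^2=\sum_{j=1}^{N-1}w(j)^2p(j)^2$. By \eqref{eq:hahn}, the $p_k$ are orthogonal for this norm, and
\[
\|p_k\|^2=\frac{(N+k)!\,(N-2-k)!}{(2k+2)\,N\,((N-2)!)^2}.
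\]
The Chu--Vandermonde identity gives
\[
p_k(0)={}_2F_1(-k,k+2;2-N;1)=\frac{(N+k)!\,(N-2-k)!}{N!\,(N-2)!}.
\]
Consequently,
\[
\frac{p_k(0)^2}{\|p_k\|^2}=(2k+2)\frac{(N+k)!\,(N-2-k)!}{N!\,(N-1)!}=\Gamma_{k+1}-\Gamma_k.
\]
The polynomial $P=(\Gamma_{T+1}-1)^{-1}\sum_{k=0}^Tp_k(0)p_k/\|p_k\|^2$ thus has $P(0)=1$ and $\|P\|^2=(\Gamma_{T+1}-1)^{-1}$. The first inequality follows from $E_T^2\le\|P\|^2$. The second follows from $\ln\frac{N+i}{N-i}\ge2i/N$.
\end{proof}

The next theorem is two-sided and covers every promise. Its proof is given in Appendix~\ref{app:exponent}.

\begin{theorem}[Sharp error exponent]\label{thm:exponent}
For $1\le m<N$ and $0\le T<N-m$, define
\[
\Phi_T=2\sum_{k=1}^T\operatorname{arcosh}\frac{N+m-\frac12}{\sqrt{(N-m)^2-k^2}}.
\]
Then
\[
\frac1{6(1+\Phi_T)}\le\frac{E_T^2}{(1-m/N)\,e^{-\Phi_T}}\le6(1+\Phi_T)^4.
\]
\end{theorem}

\subsection{Optimal iteration complexity}

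Let $T^\star=T^\star(N,m,\varepsilon)$ be the least $T$ with $E_T^2\le\varepsilon$.

\begin{theorem}[Optimal complexity]\label{thm:complexity}
Let $1\le m<N$ and $0<\varepsilon<1$. The iteration \eqref{eq:iteration}, with angles depending only on $(N,m,\varepsilon)$, achieves $1-q_{T^\star}\le\varepsilon$ for every $M\ge m$. No quantum algorithm achieves this error for all $M\ge m$ with fewer than $T^\star$ queries. Moreover, the following statements hold.
\begin{itemize}
\item[(i)] For all values of the parameters,
\[
T^\star\le\min\left\{\sqrt{N\ln(1+1/\varepsilon)},\ \Bigl\lceil\tfrac14\sqrt{N/m}\,\ln(4/\varepsilon)\Bigr\rceil\right\}.
\]
\item[(ii)] Suppose that $L:=\ln(1/\varepsilon)\to\infty$ and $m+L=o(N)$. Then
\[
T^\star=(1+o(1))\sqrt{N\lambda},\qquad\text{where}\qquad
\int_0^\lambda\sqrt{1+\frac{4m-1}{s}}\,ds=L.
\]
In particular, $T^\star\sim\sqrt{NL}$ if $m=o(L)$, and $T^\star\sim\frac14\sqrt{N/m}\,L$ if $L=o(m)$.
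\end{itemize}
\end{theorem}

\begin{proof}
Since $E_n=0$, we have $T^\star\le n$, and the first two assertions follow from Theorem~\ref{thm:exact}.

(i) Let $T=\lfloor\sqrt{N\ln(1+1/\varepsilon)}\rfloor$. If $T\ge N-1$, then $E_T=0$. Otherwise $(T+1)(T+2)>N\ln(1+1/\varepsilon)$, and Proposition~\ref{prop:closed} gives $E_T^2\le\varepsilon$. The second bound follows from \eqref{eq:baseline}, which implies $E_T^2\le4e^{-4T\sqrt{m/N}}$.

(ii) Denote the integral by $\mathcal I(\lambda)$. We have
\begin{equation}\label{eq:I}
\max\bigl\{\lambda,\ 2\sqrt{(4m-1)\lambda}\bigr\}\le L\le\lambda+2\sqrt{(4m-1)\lambda}.
\end{equation}
Thus $\min\{L/2,\,L^2/(64m)\}\le\lambda\le L$. It follows that $\sqrt{N\lambda}\to\infty$ and $\sqrt{N\lambda}=o(N)$. Fix $c>0$, and take $T=\lfloor c\sqrt{N\lambda}\rfloor$. The $k$th term of the sum defining $\Phi_T$ equals
\[
\operatorname{arsinh}\sqrt{\frac{(4m-1)(N-\frac14)+k^2}{n^2-k^2}}
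=(1+o(1))\frac{\sqrt{(4m-1)N+k^2}}{N},
\]
uniformly for $k\le T$. Replacing the sum by an integral has relative error $O(1/T)$. The substitution $s=k^2/N$ then gives $\Phi_T=(1+o(1))\,\mathcal I(c^2\lambda)$. Rescaling $s$ shows that $\mathcal I(c^2\lambda)$ lies between $cL$ and $c^2L$. Theorem~\ref{thm:exponent} now yields
\[
\ln(1/E_T^2)=(1+o(1))\,\mathcal I(c^2\lambda).
\]
This is eventually greater than $L$ if $c>1$, and less than $L$ if $c<1$. Monotonicity of $E_T$ proves $T^\star\sim\sqrt{N\lambda}$. The two special cases follow from \eqref{eq:I}.
\end{proof}

\begin{table}[htbp]
\centering\small
\caption{Guarantees for error $\varepsilon$. When $M$ is unknown, the promise is $M\ge1$.}\label{tab:rates}
\smallskip
\begin{tabular}{lccl}
\hline
Method & Needs $M$ & Grover-compatible & Iterations or queries\\
\hline
Gradient ascent \cite{lai-rga,li} & yes & yes & $O(\sqrt{N/M}\log(1/\varepsilon))$\\
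Modified Newton \cite{lai-newton} & yes & yes & $O(\sqrt{N/M}+\log\log(1/\varepsilon))$\\
Exact search \cite{bhmt,long} & yes & yes & $O(\sqrt{N/M})$\\
\hline
Fixed-point search \cite{ylc} & no & yes & $\lceil\frac14\sqrt N\ln(4/\varepsilon)\rceil$\\
Repeated searches \cite{bcwz} & no & no & $2.45\sqrt{N\log(1/\varepsilon)}$\\
Theorem~\ref{thm:complexity} & no & yes & $T^\star\le\sqrt{N\ln(1+1/\varepsilon)}$\\
\hline
\end{tabular}
\end{table}

\textbf{Example.} Table~\ref{tab:rates} compares the guarantees. Take $\varepsilon=2^{-128}$ and large $N$. The gradient bound is $\lceil6L_{\mathrm{Rie}}\ln(1/\varepsilon)\rceil$ with $L_{\mathrm{Rie}}=2+N/\sqrt{2M(N-M)}$ \cite{lai-rga}. This is about $376\sqrt N$ iterations when $M=1$ is known. Fixed-point search covers all $M\ge1$ with about $22.5\sqrt N$ iterations. Theorem~\ref{thm:complexity} covers all $M\ge1$ with at most $9.42\sqrt N$ iterations.

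\section{Conclusion}\label{sec:conclusion}

We showed that oracle and diffusion gates attain the exact minimax error of quantum search when only a lower bound on the number of marked items is known. This improves the Grover-compatible $O(\sqrt N\log(1/\varepsilon))$ guarantee to $\sqrt{N\ln(1+1/\varepsilon)}$ and removes the need to know $M$. It also identifies the leading constant of small-error search for unrestricted algorithms. The gain relies on the uniform initial state, which confines the overlap $q_0$ to multiples of $1/N$. The angles are chosen for a prescribed horizon $T$, and we make no claim that the success probability increases at every intermediate step. A closed formula for the optimal angles remains open.

\appendix
\section{Proof of the sharp error exponent}\label{app:exponent}

This appendix proves Theorem~\ref{thm:exponent}. Since $E_0^2=n/N$ and $\Phi_0=0$, we assume $1\le T<n$ and write $\Phi=\Phi_T$.

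\subsection{Orthonormal polynomials and their values at zero}

Let $\gamma_i=4^{-i}\binom{2i}{i}$ be the Taylor coefficients of $(1-t)^{-1/2}$. Then $\sum_{j=m}^N\gamma_{j-m}\gamma_{N-j}=1$. By the symmetry $j\mapsto N+m-j$,
\[
\mu(j)=\frac{2(N-j)}{n}\,\gamma_{j-m}\gamma_{N-j}
\]
is a probability distribution on the nodes. All sums over $j$ below range over the nodes. We have
\begin{equation}\label{eq:mu}
\sum_j\frac{\mu(j)}{N-j}\le\frac2n.
\end{equation}
In the variable $j-m$, the distribution $\mu$ is proportional to the Hahn weight with parameters $(-\frac12,\frac12,n-1)$. Let $u_k(x)$ be the positive multiple of $Q_k(x-m;-\frac12,\frac12,n-1)$ that has unit norm with respect to $\mu$. Put
\[
z=2N+2m-1,\qquad r_k=\sqrt{n^2-k^2}\quad(0\le k\le n).
\]
Since $16A_{k-1}C_k=r_k^2$, the orthonormal form of \eqref{eq:hahn-rec} is
\begin{equation}\label{eq:rec}
(z-4x)u_k=r_{k+1}u_{k+1}+r_ku_{k-1},\qquad u_{-1}:=u_0=1.
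\end{equation}
The convention for $u_{-1}$ accounts for $C_0=0$. The identity holds for all $x$ when $0\le k\le n-2$. For $k=n-1$ it holds on the nodes, with $u_n:=0$.

Define $\sigma_k=\sqrt{z^2/4-r_k^2}=\sqrt{\sigma_0^2+k^2}$ for $0\le k\le n$. For $k<n$, define $\phi_k>0$ by $r_ke^{\pm\phi_k}=z/2\pm\sigma_k$. Both sequences increase, $\tanh\phi_k=2\sigma_k/z$, and $\Phi=2\sum_{k=1}^T\phi_k$. Since $z/2-n\ge3/2$, we have
\begin{equation}\label{eq:sigma}
\sigma_0^2\ge\frac34z,\qquad
\Phi\ge\frac{4T\sigma_0}{z}\ge\frac{3T}{\sigma_0}.
\end{equation}
Together with $\sigma_{k+1}\le\sigma_k+1$, this gives
\begin{equation}\label{eq:sigma2}
\sigma_T\le(1+\Phi/3)\,\sigma_0,\qquad \sigma_{T+1}\le(1+\Phi)\,\sigma_0.
\end{equation}

Let $h_k=u_k(0)$. We claim that
\begin{equation}\label{eq:ratio}
1\le h_k/h_{k-1}\le e^{\phi_k},\qquad 0\le k<n.
\end{equation}
This is clear for $k=0$. If it holds for some $k\le n-2$, then $r_{k+1}h_{k+1}/h_k=z-r_kh_{k-1}/h_k$. This quantity is at least $z-r_k\ge r_{k+1}$ and at most $z/2+\sigma_k\le r_{k+1}e^{\phi_{k+1}}$, which completes the induction.

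Next put $W_k=r_k(e^{\phi_k}h_k-h_{k-1})$. For $1\le k\le T$, the recurrence gives
\[
e^{-\phi_k}W_k=(z/2+\sigma_k)h_{k-1}-r_{k-1}h_{k-2}\ge W_{k-1}.
\]
Also $W_0=z/2+\sigma_0-n\ge\sigma_0$, and $W_T\le2\sigma_Th_T$ by \eqref{eq:ratio}. Combining these bounds with \eqref{eq:ratio} yields
\begin{equation}\label{eq:h}
\frac{\sigma_0}{2\sigma_T}\,e^{\Phi/2}\le h_T\le e^{\Phi/2}.
\end{equation}

\subsection{Upper bound}

We bound the $u_k$ on the nodes by the classical method of Tur\'an determinants; see, for example, \cite{mn}. Fix a node $j$, write $u_k=u_k(j)$ and $y=z-4j$, and note that $|y|<2n$. Put $\kappa=\sqrt{n^2-y^2/4}$ and, for $0\le k\le n$,
\[
\Delta_k=r_k^2(u_k^2+u_{k-1}^2)-yr_ku_ku_{k-1}
=(r_ku_{k-1}-yu_k/2)^2+(\kappa^2-k^2)u_k^2.
\]
The recurrence gives $\Delta_k-\Delta_{k+1}=(2k+1)u_k^2$. We also have $\Delta_0=n(2n-y)$ and $\Delta_n=0$, so all $\Delta_k$ are nonnegative. If $k+1\le\kappa$, then $u_k^2\le\Delta_k/(\kappa^2-k^2)$, and therefore
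\[
\Delta_{k+1}\ge\frac{\kappa^2-(k+1)^2}{\kappa^2-k^2}\,\Delta_k.
\]
It follows that $\Delta_{T+1}\ge\Delta_0(1-(T+1)^2/\kappa^2)$ when $T+1\le\kappa$. The same inequality is trivial when $T+1>\kappa$. Since $\Delta_0/\kappa^2=4n/(4N-4j-1)$, we obtain
\begin{equation}\label{eq:turan}
w(j)^2\sum_{k=0}^T(2k+1)u_k(j)^2\le\frac{4n}{3N}(T+1)^2.
\end{equation}

Let $\Sigma=\sum_{k=0}^T(2k+1)h_k^2$. The polynomial $\Sigma^{-1}\sum_{k=0}^T(2k+1)h_ku_k(x)$ is admissible in \eqref{eq:extremal}. The Cauchy--Schwarz inequality and \eqref{eq:turan} give
\[
E_T^2\le\frac{4n}{3N}\,\frac{(T+1)^2}{\Sigma}.
\]
Put $p=1-e^{-2\phi_T}$. By \eqref{eq:ratio}, the sequence $h_k^2$ is nondecreasing and $h_{T-i}^2\ge(1-p)^ih_T^2$. Chebyshev's sum inequality and the bound $(1-p)^{T+1}\le(1+(T+1)p)^{-1}$ imply
\[
\Sigma\ge(T+1)h_T^2\sum_{i=0}^T(1-p)^i\ge\frac{(T+1)^2h_T^2}{1+(T+1)p}.
\]
We have $p\le2\tanh\phi_T=4\sigma_T/z$. By \eqref{eq:sigma} and \eqref{eq:sigma2},
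\[
1+(T+1)p\le1+2\Phi(1+\Phi/3)\le(1+\Phi)^2.
\]
Finally, \eqref{eq:h} gives $h_T^{-2}\le4(1+\Phi)^2e^{-\Phi}$. Hence $E_T^2\le\frac{16}3\,\frac nN(1+\Phi)^4e^{-\Phi}$.

\subsection{Lower bound}

Define $g_k=\sum_j\mu(j)u_k(j)/(4j)$ for $-1\le k\le n$. Summing \eqref{eq:rec} against $\mu(j)/(4j)$ gives
\begin{equation}\label{eq:g}
zg_k-\delta_{k0}=r_{k+1}g_{k+1}+r_kg_{k-1},\qquad 0\le k<n.
\end{equation}
Set $d_n=z/2=\sigma_n$, and for $k=n-1,\dots,1$ set
\[
d_k=\frac z2-\frac{r_k^2}{z/2+d_{k+1}}.
\]
We show by downward induction that $\sigma_k\le d_k\le2\sigma_k$. The right-hand side increases with $d_{k+1}$ and equals $\sigma_k$ when $d_{k+1}=\sigma_k$. This proves the lower bound. For the upper bound,
\[
d_k\le\frac{z\sigma_{k+1}+\sigma_k^2}{z/2+2\sigma_{k+1}}\le2\sigma_k,
\]
because $z(\sigma_{k+1}-\sigma_k)\le z\le3\sigma_k^2$ by \eqref{eq:sigma}.

Downward induction in \eqref{eq:g} gives $r_kg_k=(z/2-d_k)g_{k-1}$ for $1\le k\le n$. By \eqref{eq:rec} and \eqref{eq:g}, the quantity $(zh_k-r_kh_{k-1})g_k-r_{k+1}h_kg_{k+1}$ equals $1$ at $k=0$ and is constant for $0\le k<n$. Combining these two identities yields
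\[
h_kg_k\Bigl(\frac z2-r_k\frac{h_{k-1}}{h_k}+d_{k+1}\Bigr)=1.
\]
By \eqref{eq:ratio}, the expression in parentheses lies between $\sigma_{k+1}$ and $3\sigma_{k+1}$. In particular,
\begin{equation}\label{eq:green}
g_0\le\frac1{\sigma_0},\qquad h_Tg_T\ge\frac1{3\sigma_{T+1}}.
\end{equation}

For any polynomial $R$ of degree at most $T$, the quotient $(R(x)-R(0))/x$ is orthogonal to $u_T$. Thus $\sum_j\mu(j)u_T(j)R(j)/(4j)=R(0)g_T$. We apply this identity to $u_T$ and to a minimizer $P$ of \eqref{eq:extremal}. The Cauchy--Schwarz inequality gives
\[
g_T^2\le h_Tg_T\sum_j\frac{\mu(j)P(j)^2}{4j}
\le h_Tg_T\,E_T^2\sum_j\frac{\mu(j)}4\Bigl(\frac1j+\frac1{N-j}\Bigr).
\]
By \eqref{eq:mu}, \eqref{eq:green} and $\sigma_0\le2N$, the last sum is at most $1/\sigma_0+1/(2n)\le2N/(n\sigma_0)$. Using \eqref{eq:green}, \eqref{eq:h} and \eqref{eq:sigma2}, we conclude that
\[
E_T^2\ge\frac{n\sigma_0}{2N}\,\frac{h_Tg_T}{h_T^2}
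\ge\frac nN\,\frac{\sigma_0}{6\sigma_{T+1}}\,e^{-\Phi}
\ge\frac nN\,\frac{e^{-\Phi}}{6(1+\Phi)}.
\]
This completes the proof of Theorem~\ref{thm:exponent}.\qed

\end{document}
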